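\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\CGM}{\mathsf{CGM}}
\newcommand{\AC}{\mathsf{AC}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\FOLL}{\mathsf{FOLL}}
\newcommand{\DynAC}{\mathsf{DynAC}}
\newcommand{\DynFO}{\mathsf{DynFO}}
\newcommand{\pre}{\mathsf{preAC}^0}
\newcommand{\Gs}{\mathcal{G}_\sigma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\PSL}{PSL}
\DeclareMathOperator{\Sym}{Sym}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{Dynamic Cayley Group Membership under Unbounded Changes\\
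for Groups with Sylow Subgroups of Bounded Derived Length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Given the multiplication table of a group $G$ of order $n$, a subset
  $S$ and an element $g$, the \emph{Cayley Group Membership Problem}
  ($\CGM$) asks whether $g\in\ang{S}$. For abelian groups, Arvind et
  al.~\cite{ADKSVV} maintain the answer in constant parallel time under
  $\polylog(n)$ changes to $S$ per step with randomness, and under
  $O(\log n/\log\log n)$ changes without it. We remove the bound on the
  number of changes, and we do so for a much larger class of groups.
  Fix a constant $\sigma$, and let $\Gs$ be the class of finite groups,
  solvable or not, whose Sylow subgroups have derived length at most
  $\sigma$. We prove the following.
  \begin{enumerate}
  \item For $G\in\Gs$, after one $\NC$ computation on the table, a
    uniform $\AC^0$ circuit computes $\ang{S}$ from any $S\subseteq G$.
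    Hence $\CGM$ for $\Gs$ has a deterministic dynamic $\AC^0$ algorithm
    that allows \emph{any number} of insertions and deletions per step.
  \item The same holds for computing $|\ang{S}|$, and for testing
    isomorphism of abelian subgroups of groups in $\Gs$.
  \item The table itself may also change, in $n^2/(\log n)^c$ entries per
    step for a constant $c=c(\sigma)$. The answers are correct at every
    step at which the table is that of a group in $\Gs$.
  \end{enumerate}
  The depth of the circuits and the exponent in their size depend on
  $\sigma$. The nonsolvable case uses the classification of finite simple
  groups.
\end{abstract}

\section{Introduction}

This paper is about the \emph{Cayley Group Membership Problem} ($\CGM$).
An instance consists of the multiplication table of a group $G$ of order
$n$, a subset $S\subseteq G$ and an element $g\in G$. The task is to
decide whether $g$ lies in the subgroup $\ang{S}$. We ask how much of the
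input can be allowed to change in one step if the answer must be updated
in constant parallel time.

\paragraph*{Background}
The problem is a special case of undirected graph reachability, so it is
in logarithmic space \cite{Reingold}. It also has constant-depth circuits
of quasipolynomial size \cite{Fleischer}. Barrington, Kadau, Lange and
McKenzie \cite{BKLM} gave circuits of polynomial size and depth
$O(\log\log n)$ (the class $\FOLL$) for solvable groups of bounded derived
length. This bound was extended to nilpotent groups by Collins, Grochow,
Levet and Wei{\ss} \cite{CGLW}, and to all solvable groups by Stober,
Thumm and Wei{\ss} \cite{STW}. To our knowledge it is open whether $\CGM$
is in $\AC^0$, even for abelian groups.

\paragraph*{Dynamic complexity}
In the framework of Patnaik and Immerman \cite{PI}, an algorithm keeps
polynomially much auxiliary data and updates it by an $\AC^0$ circuit after
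each change to the input. Arvind, Datta, Khan, Sharma, Vasudev and
Vasudevan \cite{ADKSVV} studied abelian $\CGM$ in this framework, and
theirs is the closest earlier work. They preprocess the table and then
maintain data structures for $S$. Their randomized algorithm handles
$\polylog(n)$ insertions and deletions per step, and their deterministic
algorithm handles $O(\log n/\log\log n)$. They derive the same bounds for
abelian group isomorphism, and they allow $O(n/\log n)$ changes per step
to the table.\footnote{An earlier preprint \cite{DKSVV} states a dynamic
algorithm for all groups under single changes. The proof of its Lemma~12
assumes that the subgroup generated by two ``cube bases'' consists of the
subproducts of the two sequences and their inverses. This fails for two
reflections generating a large dihedral group. We do not use that result.}

\paragraph*{The results of this paper}
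For a constant $\sigma\ge1$, let $\Gs$ be the class of finite groups whose
Sylow subgroups all have derived length at most $\sigma$. It is closed
under subgroups, quotients and direct products. It contains the solvable
groups of derived length at most $\sigma$, but it is much larger. Already
$\mathcal{G}_1$ contains solvable groups of every derived length and all
products of the simple groups $\PSL_2(2^m)$. For fixed $d$, a single class
$\Gs$ contains all finite groups of $d\times d$ matrices over all fields.
Also, $\Gs$ contains every group whose order is not divisible by the
$2^\sigma$th power of a prime. Thus $\mathcal{G}_4$ contains \emph{all}
groups of order $n$ for a set of integers $n$ of density more than
$0.9999$.

\medskip
$\bullet$ For $G\in\Gs$ the map $S\mapsto\ang{S}$ is computable in uniform
$\AC^0$ after an $\NC$ preprocessing of the table
(Theorem~\ref{thm:main}). This gives a deterministic $\DynAC^0$ algorithm
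with no bound on the number of insertions and deletions. It stores nothing
about earlier generating sets. It also shows that an $\AC^0$ lower bound
for static $\CGM$ on $\Gs$ cannot come from fixing one table of each order
and varying $S$.

$\bullet$ In the same setting we compute $|\ang{S}|$ and test isomorphism
of abelian subgroups (Theorem~\ref{thm:iso}).

$\bullet$ We can allow $n^2/(\log n)^{c}$ changes to the table per step,
for a constant $c=c(\sigma)$, together with arbitrary changes to $S$. The
answer is correct whenever the current table is a group in $\Gs$
(Theorem~\ref{thm:table}). Allowing $n^2$ changes would put the static
problem for $\Gs$ in $\AC^0$, so the bound is within a polylogarithmic
factor of that open question.

\medskip
We do not settle the problem for all finite groups. In particular,
$p$-groups of unbounded derived length and symmetric groups of unbounded
degree are not covered.

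\paragraph*{The techniques used}
For abelian groups the first result follows from duality: $g\in\ang{S}$ if
and only if every character that is trivial on $S$ is trivial on $g$. There
are only $n$ characters, and they do not depend on $S$. Combined with
Schreier generators, as in Sims's method \cite{Seress}, this handles
bounded derived length and hence the Sylow subgroups of $G$.

The main work is to pass from the Sylow subgroups to $G$. We cannot descend
the derived series of $G$ one term at a time, since it may be long and need
not reach $1$. Instead we precompute polynomially many Sylow bases,
solvable subgroups and sections, so that some choice suits the unknown
subgroup $\ang{S}$, and we try all choices in parallel. We also need that
the relevant normal subgroups of $\ang{S}$ are generated by short words.
Here we rely on Eberhard, Maini, Sabatini and Tracey \cite{EMST}. There are
quasipolynomially many short words. We reach all their values with
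polynomially many products, using a random walk estimate in the spirit of
Babai \cite{Babai} and the hitting sets of Hoza and Zuckerman \cite{HZ}.
For changes to the table we use muddling \cite{DMSVZ}, as \cite{ADKSVV}
does, but we decode a corrupted table only up to isomorphism.

\paragraph*{Organization}
Section~\ref{sec2} fixes the model and lists the group theory that we cite.
Section~\ref{sec3} shows how to evaluate short words. Sections~\ref{sec4}
and~\ref{sec5} treat the solvable and the general groups in $\Gs$.
Section~\ref{sec6} deals with isomorphism, and Section~\ref{sec7} with
changes to the table.

\section{Preliminaries}\label{sec2}

Throughout, $n=|G|\ge4$ and $k=\lceil\log_2 n\rceil$. A strictly increasing
chain of subgroups of $G$ therefore has at most $k$ steps. The parameter
$\sigma$ is fixed, and all constants may depend on it. The elements of $G$
are ordered by their labels, and subsets are stored as bit vectors.

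\paragraph*{Complexity classes}
By $\AC^0$ we mean dlogtime-uniform circuits of constant depth and size
$n^{O(1)}$, or equivalently first-order formulas with arithmetic
\cite{Immerman}. Such circuits can look up tables, quantify over lists of
polynomial length, and form the product of a constant number of subsets of
$G$. They can list the elements of a set of size $k^{O(1)}$ \cite{DLM}, and
they can compute approximate majority \cite{Ajtai}. They can also run any
logspace algorithm on an input of length $k^{O(1)}$ \cite{Nep}. Indeed, such
a run has $k^{O(1)}$ steps, and a sequence of $\sqrt{k}$ configurations
takes only $O(k)$ bits, so a constant number of quantifier blocks suffices.

\paragraph*{The parallel dynamic complexity model}
The input is a table on $[n]$ and a set $S\subseteq[n]$, and it changes in
steps. In each step a $\DynAC^0$ algorithm applies an $\AC^0$ circuit to the
new input and its stored data. The circuit outputs the answers and the new
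stored data. As in \cite{ADKSVV}, a fixed table may be preprocessed once.

We say that a task is in $\pre$ if an $\AC^0$ circuit solves it with the
help of data computed in $\NC$ from the table alone. We also use this term
for tasks in subgroups and quotients of subgroups of $G$, always measuring
resources in terms of $n$. Such tasks can be composed a constant number of
times, and polynomially many of them can be run in parallel.

\paragraph*{Preprocessing}
Subgroup generation is in $\NC$. Hence so are powers, normal closures,
normalizers, quotients, the derived series, and tests for nilpotency and
solvability. From normal closures of single elements we get the Fitting
subgroup, the solvable radical and the socle. Greedy extension, in at most
$k$ rounds, finds Sylow subgroups, Hall subgroups of solvable groups, and a
maximal normal subgroup of nilpotency class at most two.

A \emph{character} of an abelian group $A$ of order dividing $n$ is a
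homomorphism $A\to\Z_n$. We list all $|A|$ characters by extending them
along a chain of at most $k$ cyclic extensions. Finite simple groups are
$2$-generated. So we can list the homomorphisms from a simple group to any
group of polynomial order by trying all images of a generating pair. All
preprocessing below consists of these operations and of searches over
polynomially many candidates.

\paragraph*{Group theory}
A \emph{word} in a set $T$ is a product of elements of $T\cup T^{-1}$. A
group is \emph{semisimple} if it is a direct product, possibly empty, of
nonabelian simple groups. Its normal subgroups are then the products of
some of these factors. The \emph{radical series}
\[
1=N_0\le R_0\le N_1\le R_1\le\cdots
\]
of $G$ is defined by letting $R_j/N_j$ be the solvable radical of $G/N_j$
and $N_{j+1}/R_j$ be the socle of $G/R_j$. Its factors are alternately
solvable and semisimple.

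\begin{lemma}[Schreier; see \cite{Seress}]\label{schreier}
  Let $H=\ang{S}$ and $M$ be subgroups of $G$. Suppose $1\in X\subseteq H$
  and $X$ meets every right coset of $H\cap M$ in $H$. Then $H=(H\cap M)X$,
  and $XSX^{-1}\cap M$ generates $H\cap M$.
\end{lemma}

\begin{lemma}[\cite{EMST}]\label{short}
  If $K=\ang{Y}$ has order at most $n$, then every term of the derived
  series of $K$ is generated by words in $Y$ of length at most $4^9k^7$.
\end{lemma}

\begin{proof}
  By \cite[Lemma~3.3]{EMST}, $K^{(i)}$ is generated by words of length at
  most $4^ik$. By Glasby's bound \cite{Glasby}, the largest solvable
  quotient of $K$ has derived length less than $3\log_2k+9$.
\end{proof}

\begin{lemma}\label{structure}
  There are constants $\lambda$ and $D$ such that the following hold.
  \begin{enumerate}
  \item The radical series of every $G\in\Gs$ has $R_\lambda=G$.
  \item Every nonabelian simple group $L\in\Gs$ has bounded order or is of
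    Lie type and bounded rank. It embeds in $\GL_D(q)$ for some
    $q\le|L|$. In the second case $q$ is a power of the defining
    characteristic.
  \item In a semisimple group in $\Gs$ of order at most $n$, every element
    is a word of length $k^{O(1)}$ in any given generating set.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Part~1 is the bound of Khukhro and Shumyatsky on the nonsolvable length
  in terms of the derived length of a Sylow $2$-subgroup
  \cite[Theorem~1.4]{KS}.

  Part~2 follows from the classification. The alternating group of degree
  $m+2$ contains $\Sym(m)$, whose Sylow $2$-subgroups have derived length
  $\lfloor\log_2m\rfloor$. A classical group of large rank involves a group
  $\PSL_m$ with $m$ large, whose unitriangular subgroup has derived length
  $\lceil\log_2m\rceil$. For the embedding use the regular representation
  over $\F_2$ in the first case and the adjoint representation in the
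  second.

  Part~3 is \cite[Corollary~1.4]{EMST}, combined with the polylogarithmic
  diameter bound for simple groups of bounded rank \cite{BGT,PS}.
\end{proof}

\section{Evaluating Short Words in Constant Time}\label{sec3}

We need two primitives. The first multiplies polylogarithmically many
elements. The second finds the values of all short words in a small set.

\paragraph*{Iterated products}
A solvable group in $\Gs$ may have a long derived series. The next lemma
shows that all but a bounded part of it is visible in permutation actions
on few points.

\begin{lemma}\label{smallactions}
  Let $R\in\Gs$ be solvable, of order dividing $n$. In $\NC$ we can find
  homomorphisms $R\to\Sym(m)$ with $m\le k^2$ whose common kernel has
  derived length at most $\sigma+2$.
\end{lemma}

\begin{proof}
  The Fitting subgroup $F$ of $R$ is nilpotent, so it has derived length at
  most $\sigma$. Put $Q=R/F$. Let $B$ be maximal among the normal subgroups
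  of $Q$ of nilpotency class at most two, and let $Z$ be its center. Then
  $C_Q(B)=Z$. Otherwise $C_Q(B)/Z$ contains a minimal normal subgroup $Y/Z$
  of $Q/Z$, which is abelian. The derived subgroup of $BY$ lies in $Z$,
  which is central in $BY$, and this contradicts maximality.

  Let $\Omega$ consist of the characters of $Z$ and of $B/Z$ whose
  $Q$-orbits have size at most $k^2$. We claim that every nontrivial element
  of $Z$ or of $B/Z$ is outside the kernel of one of them.

  Recall that $F$ is the intersection of the centralizers of the chief
  factors of $R$. Such a factor $V$ is an irreducible $\F_pQ$-module of
  dimension at most $k$, for some prime $p$. The Sylow $p$-subgroup of $B$
  is normal in $Q$, so it acts trivially on $V$. Put
  $\bar V=V\otimes\bar\F_p$, and let $W\subseteq\mathrm{End}(\bar V)$ be the
  span of the image of $B$. The group $Q$ acts on $W$ by conjugation, and
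  $Z$ acts trivially on it. The abelian groups $Z$ and $B/Z$ act on $\bar V$
  and $W$, respectively, through groups of order prime to $p$. So both
  actions are diagonalizable. In each, at most $k^2$ characters occur, and
  $Q$ permutes them. They belong to $\Omega$, once the $n$th roots of unity
  in $\bar\F_p$ are identified with a subgroup of $\Z_n$.

  A nontrivial element of $Z$ acts nontrivially on some $V$. If
  $b\in B\setminus Z$, then some commutator $[b,b']$ with $b'\in B$ acts
  nontrivially on some $V$, so $b$ acts nontrivially on the corresponding
  $W$. This proves the claim.

  Let $Q_0$ be the kernel of the action of $Q$ on $\Omega$. By the claim,
  $Q_0$ centralizes $Z$ and $B/Z$. The automorphisms of $B$ with this
  property form an abelian group. Hence $Q_0'\le C_Q(B)=Z$ and $Q_0''=1$.
  The actions on the orbits in $\Omega$ are the required homomorphisms.
\end{proof}

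\begin{lemma}\label{product}
  For $G\in\Gs$, the product of a list of $k^{O(1)}$ elements is computable
  in $\pre$.
\end{lemma}

\begin{proof}
  We first check that the conclusion passes from $N$ and $G/N$ to $G$. Given
  $g_1,\dots,g_t$, compute all prefix products in $G/N$ in parallel. Look up
  a representative $u_j$ of $g_1\cdots g_jN$, and put $u_0=1$. Then
  \[
  g_1\cdots g_t=(u_0g_1u_1^{-1})(u_1g_2u_2^{-1})\cdots
  (u_{t-1}g_tu_t^{-1})\,u_t ,
  \]
  and each bracket lies in $N$.

  By Lemmas~\ref{structure} and~\ref{smallactions}, $G$ is built by a
  constant number of extensions from groups of the following kind. The group
  has a precomputed list of homomorphisms with trivial common kernel, each
  into $\Z_n$, into $\Sym(m)$ with $m\le k^2$, or into $\GL_D(q)$ with
  $q\le n$. In such a group we multiply the images under each homomorphism,
  and then look up the unique element that has all the resulting images.

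  Each of these multiplications has an input of length $k^{O(1)}$, so it is
  enough to do it in logarithmic space. This is standard for $\Z_n$ and
  $\Sym(m)$. For $\GL_D(q)$, write $\F_q=\F_p[x]/(f)$ and lift the entries
  to polynomials with nonnegative integer coefficients. Substitute $x=2^b$,
  where $b=k^{O(1)}$ is large enough for the coefficients of the product to
  be read off. Multiply the resulting $D\times D$ integer matrices modulo
  each of the first $k^{O(1)}$ primes. This takes space $O(\log k)$, because
  $D$ is constant. Chinese remaindering and division are in logarithmic
  space \cite{HAB}. So we can recover the product over $\Z[x]$ and reduce it
  to $\F_q$, using precomputed residues of the powers of $x$.
\end{proof}

\paragraph*{Covering a ball}
We use the following theorem of Hoza and Zuckerman \cite{HZ}. Consider
read-once branching programs of width $n^{O(1)}$ and length $k^{O(1)}$ that
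read their input bits in order. In space $O(\log n)$ one can list
$n^{O(1)}$ strings such that every such program with acceptance probability
at least $1/(2n)$ accepts one of them.

\begin{lemma}\label{ball}
  Let $G\in\Gs$ and $\ell=k^{O(1)}$. Given $T\subseteq G$ of size
  $k^{O(1)}$, we can compute in $\pre$ a set $X\subseteq\ang{T}$ that
  contains every word in $T$ of length at most $\ell$.
\end{lemma}

\begin{proof}
  Pad $T$ with identities to a list $t_1,\dots,t_m$, where $m=k^{O(1)}$ is a
  fixed power of two. Let $\mu$ be the distribution of a random entry of the
  list consisting of the $t_i$, the $t_i^{-1}$ and $2m$ identities. Put
  \[
  \theta=\frac1{16m\ell^2},\qquad
  r=\lceil\theta^{-1}\ln(n/\theta)\rceil=k^{O(1)}.
  \]
  We claim that $\mu^{*2r}(x)\ge1/(2n)$ for every word $x$ of length at most
  $\ell$, even if the walk is far from mixed.

  Let $f=\mu^{*r}\in\mathbb{R}^G$ and write $f_s(y)=f(sy)$. By
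  Cauchy--Schwarz, $\|f\|^2\ge1/n$. The operator
  $(Ph)(y)=\sum_s\mu(s)h(sy)$ is symmetric with eigenvalues in $[0,1]$, and
  $f=P^r\delta$ for the unit vector $\delta$ supported at the identity.
  Splitting the eigenvalues at $1-\theta$ gives
  \[
  \frac12\sum_s\mu(s)\|f-f_s\|^2=\ang{f,(I-P)f}
  \le\theta\|f\|^2+e^{-2r\theta}\le2\theta\|f\|^2 .
  \]
  For $s=t_i^{\pm1}$ we have $\mu(s)\ge1/(4m)$, and so
  $\|f-f_s\|\le\|f\|/\ell$. The triangle inequality now gives
  $\|f-f_x\|\le\|f\|$. As $f(y)=f(y^{-1})$, we obtain
  \[
  \mu^{*2r}(x)=\ang{f,f_x}=\|f\|^2-\tfrac12\|f-f_x\|^2\ge\frac1{2n}.
  \]

  A walk of $2r$ steps is described by $2r\log_2(4m)$ bits. A read-once
  branching program of width $4mn$ checks whether it ends at $x$. Hence
  some string in the list of \cite{HZ} describes a walk ending at $x$. The
  list does not depend on $T$, so we precompute it. We evaluate all its
  walks by Lemma~\ref{product} and let $X$ be the set of endpoints.
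\end{proof}

\section{The Dynamic $\CGM$ Problem for Solvable Groups in $\Gs$}\label{sec4}

By \emph{closure} in a group we mean the task of computing $\ang{S}$ from an
arbitrary subset $S$. The results of Section~\ref{sec3} apply to small sets
only, so we start with two ways of thinning out $S$.

\begin{lemma}\label{thin}
  In each of the following cases we can compute in $\pre$ a subset
  $T\subseteq S$ with $|T|\le k$ and the stated property.
  \begin{enumerate}
  \item For a precomputed list $\mathcal{F}$ of subgroups of $G$, the sets
    $T$ and $S$ are contained in the same members of $\mathcal{F}$.
  \item If $M\trianglelefteq E\le G$, closure in $E/M$ is in $\pre$, and
    $S\subseteq E$, then $\ang{T}M=\ang{S}M$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For part~1, take the least element of $S\setminus F$ for each
  $F\in\mathcal{F}$ that does not contain $S$. For part~2, take each
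  $s\in S$ that is not generated modulo $M$ by the smaller elements of $S$.
  In both cases no element of $T$ is generated by the smaller ones, so
  $|T|\le k$.
\end{proof}

\paragraph*{Groups of bounded derived length}
The next proposition covers abelian groups, and it covers the Sylow
subgroups of every group in $\Gs$.

\begin{proposition}\label{derived}
  If $P$ has derived length at most $\sigma$, then closure in $P$ is in
  $\pre$.
\end{proposition}

\begin{proof}
  Let $H=\ang{S}$ and $H_i=H\cap P^{(i)}$. Starting with $S_0=S$, we compute
  generating sets $S_i$ of the groups $H_i$ in turn.

  Every subgroup of $A=P^{(i)}/P^{(i+1)}$ is the intersection of the kernels
  of the characters that vanish on it. Apply Lemma~\ref{thin}(1) to $S_i$
  and the preimages of all kernels of characters of $A$. After padding with
  identities, we get $t_1,\dots,t_k\in H_i$ that generate the image of $H_i$
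  in $A$. Let
  \[
  X_i=\Big\{t_1^{e_1}\cdots t_k^{e_k}\ :\ e_j\ge0,\ \prod_j(e_j+1)\le n\Big\}.
  \]
  These exponent vectors have prefix-free encodings of $O(k)$ bits. So there
  are polynomially many, and Lemma~\ref{product} computes $X_i$.

  Working in $A$, let $m_j$ be the index of $\ang{t_1,\dots,t_{j-1}}$ in
  $\ang{t_1,\dots,t_j}$. Every element of the image of $H_i$ is obtained
  with exponents $e_j<m_j$, and $\prod_jm_j\le n$. Thus $X_i$ meets every
  coset of $H_{i+1}$ in $H_i$. By Lemma~\ref{schreier} we have
  $H_i=H_{i+1}X_i$, and we may take $S_{i+1}=X_iS_iX_i^{-1}\cap P^{(i+1)}$.
  After $\sigma$ rounds we output $H=X_{\sigma-1}\cdots X_0$.
\end{proof}

\paragraph*{Passing from the Sylow subgroups to the group}
We recall Hall's theory \cite[Section~I.4]{DH}. Let $R$ be solvable, and
let $p_1,\dots,p_u$ be the primes dividing $|R|$. Choose a Hall
$p_j'$-subgroup $Q_j$ for each $j$, and put $P_i=\bigcap_{j\ne i}Q_j$. Then
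$(P_1,\dots,P_u)$ is a \emph{Sylow basis}. Each $P_i$ is a Sylow
$p_i$-subgroup, and each $g\in R$ has a unique factorization
\[
g=\pi_1(g)\cdots\pi_u(g),\qquad\pi_i(g)\in P_i .
\]
The basis \emph{reduces into} $H\le R$ if each $H\cap P_i$ is a Sylow
$p_i$-subgroup of $H$. For every $H\le R$, some conjugate of the basis
reduces into $H$.

If the basis reduces into $H$, then it reduces into every normal subgroup of
$H$. Moreover, the $|H|$ products in $(H\cap P_1)\cdots(H\cap P_u)$ are
distinct, so they exhaust $H$. Hence $\pi_i(H)=H\cap P_i$.

We precompute the at most $n$ conjugates of one basis, with their maps
$\pi_i$. Given $S\subseteq R$, where $R\in\Gs$, we carry out the following
steps for all conjugates in parallel.
\begin{enumerate}
\item For each $i$, find at most $k$ elements generating
  $\ang{\pi_i(S)}\le P_i$, by Proposition~\ref{derived} and
  Lemma~\ref{thin}(2). Let $T$ be the set of all these elements.
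\item Apply Lemma~\ref{ball} to $T$ with $\ell=4^9k^7$ to get a set $X$.
\item Compute $K_i=\ang{\pi_i(X)}\le P_i$ for each $i$, by
  Proposition~\ref{derived}.
\item Let $Y=\{g\in R:\pi_i(g)\in K_i\text{ for all }i\}$.
\end{enumerate}

\begin{lemma}\label{reduces}
  If the basis reduces into $H=\ang{S}$, then $Y=H$.
\end{lemma}

\begin{proof}
  The factors of each $s\in S$ lie in $H$ and have product $s$. So
  $\ang{T}=H$. It follows that $X\subseteq H$ and $K_i\le H\cap P_i$.

  We show that $H^{(j)}\cap P_i\le K_i$ by downward induction on $j$. This
  is clear when $H^{(j)}=1$. By Lemma~\ref{short}, $X\cap H^{(j)}$ generates
  $H^{(j)}$. For $x$ in this set, all factors $\pi_i(x)$ lie in $H^{(j)}$.
  In the abelian group $A=H^{(j)}/H^{(j+1)}$, the factorization of $x$
  therefore becomes its decomposition into primary parts. Hence the elements
  $\pi_i(x)\in K_i\cap H^{(j)}$ generate the Sylow $p_i$-subgroup of $A$.
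  That subgroup is the image of $H^{(j)}\cap P_i$. The kernel
  $H^{(j+1)}\cap P_i$ lies in $K_i$ by induction, so $H^{(j)}\cap P_i\le K_i$.

  For $j=0$ we get $K_i=H\cap P_i$ for all $i$, and so $Y=H$.
\end{proof}

We do not know which conjugate reduces into $H$, and we do not need to. We
keep those sets $Y$ that contain $S$ and are closed under multiplication.
Each of them contains $H$, and one equals $H$. Their intersection is
therefore $H$. This proves the main theorem of the section.

\begin{theorem}\label{thm:solvable}
  For solvable groups in $\Gs$, closure is in $\pre$.
\end{theorem}

\section{A Dynamic $\CGM$ Algorithm for All Groups in $\Gs$}\label{sec5}

Now let $G\in\Gs$ be arbitrary. We first precompute a list of solvable
subgroups. We use it to compute closures of small sets, and then we reduce
arbitrary sets to small ones.

\paragraph*{Preprocessing the simple factors}
A simple group $L\in\Gs$ can have superpolynomially many subgroups. The next
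lemma says that they are polynomially many up to enlargement by a normal
$p$-subgroup. We regard $L$ as a subgroup of $\Aut(L)$.

\begin{lemma}\label{cover}
  Let $L\in\Gs$ be a nonabelian simple group. In $\NC$ we can compute a list
  $\mathcal{A}(L)$ of $|L|^{O(1)}$ pairs $(C,U)$, where
  $U\trianglelefteq C\le\Aut(L)$ and $U\le L$ has prime power order, such
  that every $A\le\Aut(L)$ satisfies $AU=C$ for some pair in the list. Every
  maximal solvable subgroup of $\Aut(L)$, and every maximal subgroup of $L$,
  occurs as a group $C$.
\end{lemma}

\begin{proof}
  Let $U$ range over the trivial group and the intersections of two Sylow
  $p$-subgroups of $L$, for all primes $p$. Let $C$ range over the groups
  $\ang{U,x_1,\dots,x_c}$, where the $x_i\in\Aut(L)$ normalize $U$ and $c$
  is a large constant. As $|\Aut(L)|\le|L|^2$, the list has the stated size.
  If $L$ has bounded order, then $U=1$ works for every $A$.

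  Otherwise $L$ is of Lie type in some characteristic $p$. Write $O_p$ for
  the largest normal $p$-subgroup. Given $A$, put $A_0=A\cap L$ and define
  \[
  U_0=O_p(A_0),\qquad U_{i+1}=O_p(N_L(U_i)).
  \]
  These groups increase and are normalized by $A$. Their limit $U$ satisfies
  $U=O_p(N_L(U))$. By the Borel--Tits theorem \cite[Section~3.1]{GLS}, $U$
  is trivial or is the unipotent radical of a parabolic subgroup. In the
  latter case it is the intersection of two Sylow $p$-subgroups, namely the
  preimages of two opposite Sylow $p$-subgroups of the Levi factor.

  By Lemma~\ref{structure}, $A_0\le\GL_D(q)$ with $q$ a power of $p$. The
  kernel of the action of $A_0$ on the sum of its composition factors on
  $\F_q^D$ is $U_0$. So $A_0/U_0$ is a completely reducible linear group of
  degree $D$. By Kov\'acs and Robinson \cite{KR}, it is generated by at most
  $3D/2$ elements. The group $A/A_0$ embeds in $\Out(L)$, which has a
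  subnormal series with at most five cyclic factors
  \cite[Section~2.5]{GLS}. Hence $A/U_0$ is generated by at most $3D/2+5$
  elements, and $(AU,U)$ is in the list.

  If $A$ is solvable, then so is $AU$. If $A<L$, then $AU<L$, since $AU=L$
  would force the normal subgroup $U$ to be trivial. This gives the last
  assertion.
\end{proof}

\begin{lemma}\label{solvlist}
  In $\NC$ we can compute a list $\mathcal{B}$ of $n^{O(1)}$ solvable
  subgroups of $G$ such that every solvable subgroup of $G$ lies in one of
  them.
\end{lemma}

\begin{proof}
  Let $L_1,\dots,L_m$ be the simple factors of all the semisimple quotients
  $N_j/R_{j-1}$ in the radical series. Then $\prod_i|L_i|\le n$. Consider
  the tuples $(A_1,\dots,A_m)$ in which $A_i$ is a maximal solvable subgroup
  of $\Aut(L_i)$. By Lemma~\ref{cover} there are $n^{O(1)}$ of them, and we
  can list them. Conjugation by an element of $G$ permutes the $L_i$ and
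  induces isomorphisms between their automorphism groups. So $G$ acts on the
  tuples. Let $\mathcal{B}$ be the list of stabilizers.

  Let $B$ be the stabilizer of $(A_1,\dots,A_m)$. If $g\in B\cap N_j$ and
  $L_i$ is a factor of $N_j/R_{j-1}$, then the $L_i$-component of $g$
  normalizes $A_i$. It lies in $A_i$, because a maximal solvable subgroup is
  its own normalizer. So the image of $B\cap N_j$ in $N_j/R_{j-1}$ is
  solvable for each $j$. Hence $B$ is solvable.

  Conversely, let $K\le G$ be solvable. In each orbit of $K$ on the factors
  pick one $L_i$. Choose $A_i$ containing the group of automorphisms induced
  on $L_i$ by its stabilizer in $K$. That stabilizer normalizes $A_i$, so
  conjugation by $K$ transports $A_i$ unambiguously along the orbit. The
  resulting tuple is fixed by $K$.
\end{proof}

\paragraph*{Small generating sets}
For $X\subseteq G$ with $1\in X$, define
\[
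\Phi(X)=XX\ \cup\ \bigcup_{B\in\mathcal{B}}\ang{XX\cap B}.
\]
Then $X\subseteq\Phi(X)\subseteq\ang{X}$. By Theorem~\ref{thm:solvable},
applied to every $B\in\mathcal{B}$, the map $\Phi$ is in $\pre$.

\begin{proposition}\label{small}
  Given $T\subseteq G$ with $|T|\le k$, we can compute $\ang{T}$ in $\pre$.
\end{proposition}

\begin{proof}
  Let $H=\ang{T}$. For the analysis only, define characteristic subgroups
  \[
  H=M_0\ge K_1\ge M_1\ge K_2\ge\cdots .
  \]
  Here $K_{j+1}$ is the last term of the derived series of $M_j$. For
  $j\ge1$, $M_j$ is the smallest normal subgroup of $K_j$ with semisimple
  quotient. Compare this with the radical series of $H$. Since normal
  subgroups of semisimple groups are semisimple, induction gives
  $M_j\le R_{\lambda-j}(H)$ and $K_{j+1}\le N_{\lambda-j}(H)$. Thus
  $K_{\lambda+1}=1$.

  If $M_j$ is generated by words in $T$ of length $k^{O(1)}$, then so is
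  $K_{j+1}$, by Lemma~\ref{short}. If $K_j$ is generated by such words, then
  each coset of $M_j$ in $K_j$ contains one, by Lemma~\ref{structure}(3). In
  that case $M_j$ is generated by such words too, by Lemma~\ref{schreier}.
  The series has constant length. So for a suitable $\ell=k^{O(1)}$,
  Lemma~\ref{ball} gives a set $X_0\subseteq H$ that contains $1$, contains
  generators of every $M_j$, and meets every coset of $M_j$ in $K_j$ for
  $j\ge1$.

  Suppose $X_0\cup K_{j+1}\subseteq X\subseteq H$. We claim that
  $M_j\subseteq\Phi^2(X)$. Write $K=K_{j+1}$, let $P$ be a Sylow
  $2$-subgroup of $K$, and let $J$ be its normalizer in $M_j$. The Frattini
  argument gives $M_j=KJ$. The group $(J\cap K)/P$ has odd order, so it is
  solvable by the Feit--Thompson theorem. The group
  $J/(J\cap K)\cong M_j/K$ is solvable as well. So $J$ is solvable and lies
  in some $B\in\mathcal{B}$. For each $x\in X\cap M_j$ there is $y\in K$
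  with $yx\in J$. These elements $yx$ lie in $XX\cap B$, and they generate a
  subgroup $J_0$ with $KJ_0=M_j$. Both $K$ and $J_0$ lie in $\Phi(X)$, which
  proves the claim.

  If $j\ge1$, it follows that $K_j\subseteq M_jX_0\subseteq\Phi^3(X)$.
  Starting from $K_{\lambda+1}=1$, we conclude that
  $H=\Phi^{3\lambda+2}(X_0)$.
\end{proof}

\paragraph*{Arbitrary generating sets}
By a \emph{section} we mean a pair $(E,M)$ with $M\trianglelefteq E\le G$
such that $E/M$ is solvable or semisimple. A subgroup $H$ \emph{fits} the
section if $H\le E$ and, in the semisimple case, its projection to each
simple factor of $E/M$ is trivial or surjective.

\begin{lemma}\label{select}
  Let $(E,M)$ be a precomputed section. From $S\subseteq E$ we can compute
  in $\pre$ a set $T\subseteq S$ with $|T|\le k$ such that
  $\ang{T}M=\ang{S}M$ whenever $\ang{S}$ fits $(E,M)$.
\end{lemma}

\begin{proof}
  If $E/M$ is solvable, use Theorem~\ref{thm:solvable} and
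  Lemma~\ref{thin}(2). Otherwise let $E/M=L_1\times\cdots\times L_m$, and
  write $g_i$ for the $L_i$-component of $g\in E$. Apply
  Lemma~\ref{thin}(1) to the following subgroups of $E$:
  \[
  \{g:g_i\in C\}\quad(C\text{ maximal in }L_i),\qquad
  \{g:\varphi(g_i)=g_j\}\quad(i\ne j,\ \varphi:L_i\to L_j
  \text{ an isomorphism}).
  \]
  By Lemma~\ref{cover} we can precompute them. The subgroups of the first
  kind ensure that $\ang{T}$ and $\ang{S}$ project onto the same factors. If
  $\ang{S}$ fits, both project trivially to all other factors. By Scott's
  lemma \cite[p.~328]{Scott}, a subdirect product of nonabelian simple
  groups is defined by the equations $\varphi(g_i)=g_j$ that it satisfies.
  The subgroups of the second kind ensure that $\ang{T}$ and $\ang{S}$
  satisfy the same equations.
\end{proof}

\begin{lemma}\label{sections}
  There is a constant $r$, and we can compute in $\NC$ a list $\mathcal{S}$
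  of $n^{O(1)}$ sections, with the following property. For every $H\le G$
  there are $(E_1,M_1),\dots,(E_r,M_r)\in\mathcal{S}$ such that, with
  $H_1=H$ and $H_{j+1}=H_j\cap M_j$, the group $H_j$ fits $(E_j,M_j)$ for
  each $j\le r$, and $H_{r+1}=1$.
\end{lemma}

\begin{proof}
  We descend the radical series of $G$. Each solvable section $(R_j,N_j)$
  goes into $\mathcal{S}$. It takes us from $H\cap R_j$ to $H\cap N_j$.

  Now let $N/R=L_1\times\cdots\times L_m$ be a semisimple factor of the
  series. Choose for each $i$ a pair $(C_i,U_i)\in\mathcal{A}(L_i)$ with
  $C_i\le L_i$. There are $n^{O(1)}$ choices in all. Write the radical
  series of $C_i$ in descending order as
  \[
  C_i=C_{i,0}\ge C_{i,1}\ge\cdots\ge C_{i,2\lambda+1}=1 .
  \]
  The factor $C_{i,a}/C_{i,a+1}$ is solvable for even $a$ and semisimple for
  odd $a$. The group $U_i$ lies in the solvable radical $C_{i,2\lambda}$.
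  Let $F_a$ be the preimage in $N$ of $\prod_iC_{i,a}$, so that
  $F_{2\lambda+1}=R$. For every choice of pairs, put the sections
  $(F_a,F_{a+1})$ into $\mathcal{S}$.

  Given $H$, let $A_i$ be the projection of $H\cap N$ to $L_i$, and choose
  the pairs so that $A_iU_i=C_i$. Then $H\cap N=H\cap F_0$. For even $a$ the
  group $H\cap F_a$ fits $(F_a,F_{a+1})$ trivially. For odd $a$ we have
  $U_i\le C_{i,a+1}$, so $H\cap N$ maps onto $C_i/C_{i,a+1}$. Its normal
  subgroup $H\cap F_a$ therefore maps to a normal subgroup of
  $C_{i,a}/C_{i,a+1}$, which is a product of simple factors. So
  $H\cap F_a$ fits in this case too.

  These $2\lambda+1$ sections take us from $H\cap N$ to $H\cap R$. Hence we
  may take $r=\lambda+1+\lambda(2\lambda+1)$.
\end{proof}

Here is the algorithm. Given $S\subseteq G$, we process all $r$-tuples of
sections $(E_1,M_1),\dots,(E_r,M_r)$ from $\mathcal{S}$ in parallel. For each
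tuple we put $S_1=S$ and do the following for $j=1,\dots,r$.
\begin{enumerate}
\item Apply Lemma~\ref{select} to $S_j\cap E_j$ to get a set $T_j$.
\item Compute $X_j=\ang{T_j}$ by Proposition~\ref{small}.
\item Put $S_{j+1}=X_jS_jX_j\cap M_j$.
\end{enumerate}
We output the union, over all tuples, of the sets $X_r\cdots X_1$.

As $r$ is constant, this is a $\pre$ computation. Every set that it produces
lies in $H=\ang{S}$. Consider a tuple given by Lemma~\ref{sections} for $H$,
and suppose that $S_j$ generates $H_j$. Then $S_j\subseteq E_j$, and
Lemma~\ref{select} gives $X_jM_j=H_jM_j$. By Lemma~\ref{schreier}, $S_{j+1}$
generates $H_{j+1}$ and $H_j=H_{j+1}X_j$. So this tuple yields
$X_r\cdots X_1=H$. We have proved our main result.

\begin{theorem}\label{thm:main}
  Fix $\sigma$. There are an $\NC$ algorithm and a dlogtime-uniform $\AC^0$
  circuit family with the following property. From the table of any
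  $G\in\Gs$ the algorithm computes data with which the circuit computes
  $\ang{S}$ for every $S\subseteq G$. Consequently, $\CGM$ for $\Gs$ has a
  deterministic $\DynAC^0$ algorithm that, after this preprocessing,
  supports any number of insertions and deletions in each step.
\end{theorem}

\section{Dynamic Isomorphism of Abelian Subgroups}\label{sec6}

An $\AC^0$ circuit cannot count the elements of an arbitrary set. It can
count those of a subgroup, given preprocessing.

\begin{lemma}\label{order}
  For any finite group $G$, the order of a subgroup $H$ given by its bit
  vector is computable in $\pre$.
\end{lemma}

\begin{proof}
  For each prime $p$ and each Sylow $p$-subgroup $P$ of $G$, precompute a
  chain $P=P_0>P_1>\cdots>P_a=1$ with all indices equal to $p$. The index of
  $H\cap P_{i+1}$ in $H\cap P_i$ is $1$ or $p$. So $\log_p|H\cap P|$ is the
  number of $i$ for which these two sets differ. The $p$-part of $|H|$ is
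  the maximum of $|H\cap P|$ over all $P$. Counting the indices and
  multiplying the $p$-parts are logspace computations on $k^{O(1)}$ bits.
\end{proof}

Two finite abelian groups are isomorphic exactly when, for every prime power
$q$, their subgroups $\{x:x^q=1\}$ have the same order. Once
Theorem~\ref{thm:main} has listed $\ang{S_1}$ and $\ang{S_2}$, we check that
they are abelian, read off these subgroups from the tables of powers, and
apply Lemma~\ref{order}. This gives the following theorem.

\begin{theorem}\label{thm:iso}
  Fix $\sigma$, and let $G_1,G_2\in\Gs$ be given by tables that are
  preprocessed in $\NC$. A deterministic $\DynAC^0$ algorithm maintains the
  orders of $\ang{S_1}\le G_1$ and $\ang{S_2}\le G_2$, and whether they are
  isomorphic abelian groups, under any number of changes to $S_1$ and $S_2$
  in each step.
\end{theorem}

\section{Allowing the Multiplication Table to Change}\label{sec7}

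We now let the table change as well. In between, it need not describe a
group. The algorithm of \cite{ADKSVV} recovers a group table exactly from a
copy with $O(n)$ errors. That approach cannot tolerate more, because
exchanging two labels alters only $O(n)$ entries. However, a group is
determined \emph{up to isomorphism} by a table with a small constant fraction
of errors \cite{Drapal}; see also the self-correction results of
\cite{EKKRV}. This is enough for us, since our preprocessing does not depend
on $S$. We need a version in which the isomorphism can later be found in
constant time.

For maps $f,f':[n]\to[n]$, let $d(f,f')$ be the fraction of points at which
they differ. For a group $G$ on $[n]$, let $\tau_g$ be the map $x\mapsto gx$.
Distinct maps $\tau_g$ are at distance $1$. Put $\eta=1/100$.

\begin{lemma}\label{decode}
  There is an $\NC$ algorithm with the following property. Suppose its input
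  is a table that differs from the table of a group $G$ in at most
  $\eta^2n^2$ entries. Then it outputs a group $\tilde G$ and maps
  $f_c:[n]\to[n]$, $c\in\tilde G$, such that some isomorphism
  $\varphi:G\to\tilde G$ satisfies $d(f_{\varphi(g)},\tau_g)\le6\eta$ for
  all $g\in G$.
\end{lemma}

\begin{proof}
  Let $\rho_a$ be row $a$ of the input, viewed as a map. Call $a$
  \emph{good} if $d(\rho_a,\tau_a)\le\eta$. All but at most $\eta n$ labels
  are good. If $a$ and $b$ are good, then
  $d(\rho_a\rho_b,\tau_{ab})\le2\eta$.

  The algorithm computes the set $A$ of labels whose rows take at least
  $(1-\eta)n$ values. It contains all good labels. For $b\in A$, the
  preimage of any set $Y$ under $\rho_b$ has size at most $|Y|+\eta n$.
  Hence
  \begin{equation}\label{close}
    d(\rho_a\rho_b,\tau_a\rho_b)\le2\eta
    \qquad\text{if $a$ is good and $b\in A$.}
  \end{equation}
  Call a map $f=\rho_a\rho_b$ \emph{popular} if at least $n/2$ labels $a'$
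  have a \emph{partner} $b'\in A$ with $d(f,\rho_{a'}\rho_{b'})\le4\eta$.
  The algorithm lists the popular maps.

  Each $g\in G$ is a product $a'b'$ of two good labels for at least
  $(1-2\eta)n$ choices of $a'$. The corresponding maps $\rho_{a'}\rho_{b'}$
  are within $2\eta$ of $\tau_g$, so they are all popular.

  Conversely, let $f$ be popular. Two distinct good labels $a',a''$ cannot
  share a partner $b'$. Indeed, \eqref{close} would then give
  $1=d(\tau_{a'}\rho_{b'},\tau_{a''}\rho_{b'})\le12\eta$. So the good labels
  have at least $(1/2-\eta)n$ distinct partners, and one of these is good.
  Hence $f$ is within $6\eta$ of some $\tau_g$.

  It follows that $d\le12\eta$ is an equivalence relation on the popular
  maps, with one class $\varphi(g)$ for each $g\in G$. Let $\tilde G$ be the
  set of classes, and let $f_c$ be the first map in class $c$. The
  composition $f_{\varphi(g)}f_{\varphi(h)}$ is within $12\eta$ of
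  $\tau_{gh}$. It is therefore within $18\eta$ of $f_{\varphi(gh)}$ and of
  no other representative. Defining products in $\tilde G$ by this test
  makes $\varphi$ an isomorphism.
\end{proof}

\paragraph*{Continual rebuilding}
Let $w=k^{O(1)}$ be a number of constant-time steps that suffices to run
Lemma~\ref{decode} and then the preprocessing of Theorem~\ref{thm:main} and
Lemma~\ref{order} on $\tilde G$. We allow $\eta^2n^2/w$ changes to the table
per step. At each time $t$ the algorithm does the following.
\begin{enumerate}
\item It starts a new copy of this computation on the current table, and it
  advances each of the at most $w$ running copies by one step. A copy that
  fails is dropped.
\item It takes the output of the copy started at time $t-w$. For each $g$ it
  finds, by approximate majority, the element $\varphi(g)\in\tilde G$ whose
  map agrees with most of row $g$ of the current table.
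\item It computes $\ang{\varphi(S)}\le\tilde G$ and its order, and it
  outputs the preimage under $\varphi$.
\end{enumerate}

Suppose the table at time $t$ is a group $G\in\Gs$. The table at time $t-w$
differs from it in at most $\eta^2n^2$ entries, so Lemma~\ref{decode}
applies. Row $g$ agrees with $f_{\varphi(g)}$ on at least $94\%$ of the
points, and with each other representative on at most $6\%$. Hence step~2
finds the isomorphism, and step~3 outputs $\ang{S}$.

It remains to consider the times $t<w$. If the initial table is constant,
then it differs from every group table in $n^2-n$ entries. No group can
appear this early, and no preprocessing is needed. For any other initial
table we run one copy in advance and use its output at these times.

\begin{theorem}\label{thm:table}
  For every $\sigma$ there are a constant $c$ and a deterministic $\DynAC^0$
  algorithm that supports, in each step, $n^2/(\log_2n)^c$ changes to the
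  table and any number of changes to $S$. It outputs $\ang{S}$ and
  $|\ang{S}|$ at every step at which the table is that of a group in $\Gs$.
  An arbitrary initial table is preprocessed once in $\NC$. A constant
  initial table needs no preprocessing, and the algorithm is then a
  $\DynFO(\le,+,\times)$ program.
\end{theorem}

\end{document}
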